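# Exponential Lower Bounds for Descent in Strongly Convex Uncertain Multiobjective Optimization with Finitely Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study the cost of improving a given decision in an uncertain multiobjective problem with $m\ge2$ objectives and $p$ scenarios. The task is to find an approximately stationary point that dominates the starting point under the upper set less relation induced by $\mathbb R^m_+$. We construct smooth, strongly convex problems with a regular starting point on which every randomized algorithm needs $\min\{m,p\}^{\Omega(p)}$ evaluations, even if it receives derivatives of all orders. The dimension is polynomial in $p$, while the condition number and the inverse accuracy are $\min\{m,p\}^{O(p)}$. For such parameters, polynomially many evaluations suffice if domination is not required. When $m$ is at least a fixed positive power of $p$, the lower bound matches enumeration, and the complexity is $p^{\Theta(p)}$. We also treat two objectives with condition number at most $10^5$. If the dimension and the number of scenarios may grow with $1/\varepsilon$, accuracy $\varepsilon$ then costs $\Theta(\varepsilon^{-2})$ evaluations.

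## 1. Introduction

In an uncertain multiobjective optimization problem (UMOP), a decision has one outcome vector for each scenario. The minmax robustness concept of Ehrgott et al. [1] prefers one decision to another if each outcome of the first is dominated by some outcome of the second. This comparison is the upper set less relation, and it turns a UMOP into a set optimization problem; see also [2].

For finitely many scenarios, several descent methods build on the partition sets of Bouza et al. [3]. Ghosh et al. [4] gave a Newton method. Gupta et al. [5] gave a quasi-Newton method and reported global convergence and a local superlinear rate at regular accumulation points. The analysis in [5] relies on the outcome sets decreasing along the iterations. Thus, the aim of such a method is a stationary point *that dominates the starting point*. It is natural to ask whether, for strongly convex objectives, the local rate can be improved to a fast global guarantee.

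With one scenario, this is possible. Gradient descent converges linearly [6], and Sampaio [7] determined the optimal linear rate of span methods. For the lower set less relation, Raushan et al. [8] report a rate $O(1/\sqrt k)$. The lower bounds for stationarity in [9, 10] use nonconvex objectives. The exponential bounds for convex data in [11] concern global optimality with integer variables. We know of no published oracle lower bound for stationarity in convex UMOPs beyond those inherited from one scenario.

In this study, we show that no algorithm has such a guarantee. Theorem 4.1 gives a lower bound of $\min\{m,p\}^{\Omega(p)}$ evaluations. Already for two objectives, it excludes every bound that is polynomial in the dimension, in $p$, and in the logarithms of the conditioning and the accuracy. The hard problems are ill-conditioned, so we complement them by Theorem 5.1. It excludes, at a fixed condition number, every linear rate that is independent of the dimension and of $p$. No convergence result of [5] is used.

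The main obstacle is that stationarity is a weak requirement here. Domination can express a disjunction of convex inequalities. However, once the disjunction is tight, the gradients of *all* its alternatives enter the stationarity condition, including the violated ones. Direct encodings therefore tend to create stationary points that are easy to find. Our construction avoids these points.

Several tools come from elsewhere. Hidden paths were used for local search by Aldous [12] and Vavasis [13]. The treatment of randomized algorithms follows [9, 14], and the chain in Section 5 is modeled on [9]. The approximation of $t^2$ by iterated sawtooth functions is taken from Yarotsky [15].

The article is arranged as follows. Section 2 fixes the notation and the oracle model. Section 3 introduces a stationarity measure and proves upper bounds. Section 4 proves the exponential lower bound, and Section 5 gives the well-conditioned example. Section 6 lists open questions.

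## 2. Notation and Preliminaries

We write $[p]:=\{1,\dots,p\}$, $a_+:=\max\{a,0\}$ and $e:=(1,\dots,1)^\top$. The unit vectors are $e_k$, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. No constant is optimized.

Let $U=\{\xi_1,\dots,\xi_p\}$ and $K=\mathbb R^m_+$. For $x\in\mathbb R^n$, put
$$F(x,\xi):=(f_1(x,\xi),\dots,f_m(x,\xi))^\top,\qquad F_U(x):=\{F(x,\xi):\xi\in U\},\qquad \Upsilon(x):=\max_{i,k}f_k(x,\xi_i).$$

**Definition 2.1.** For $Y,Y'\subseteq\mathbb R^m$, write $Y\preceq^uY'$ if $Y\subseteq Y'-K$, and $Y\prec^uY'$ if $Y\subseteq Y'-\operatorname{int}K$. A point $\bar x$ is *locally weakly robust efficient* if no $x$ near $\bar x$ satisfies $F_U(x)\prec^uF_U(\bar x)$. The *level set* of the starting point $x_0$ is
$$\mathcal L:=\{x:F_U(x)\preceq^uF_U(x_0)\}.$$

**Definition 2.2** ([3, 5]). A point $\bar x$ is *regular* if every weakly maximal element of $F_U(\bar x)$ is maximal, and the number of maximal elements of $F_U(x)$ is constant near $\bar x$.

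**Definition 2.3.** For $L\ge2$, the class $\mathcal C(m,p,n,L)$ consists of the problems, with starting point $x_0$, in which every $f=f_k(\cdot,\xi_i)$ is $C^\infty$ and satisfies
$$L^{-1}I\preceq\nabla^2f\preceq LI\ \text{ on }\mathbb R^n,\qquad\|\nabla f(x_0)\|\le L.$$

Our lower bounds use a local oracle [16]. A *call* at any $x\in\mathbb R^n$ returns the germs at $x$ of all $mp$ functions, and hence all their derivatives. Algorithms may be randomized and have unlimited computing power. Our upper bounds are deterministic and use only values and gradients.

We use the following property of the center of gravity method [17, Theorem 2.1]. Suppose that a continuous convex function varies by at most $V$ on a ball in $\mathbb R^n$. Then $O(n\log(2+V/\delta))$ evaluations of values and subgradients minimize it on the ball to within $\delta$.

## 3. Optimality Conditions and Upper Bounds

The number
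$$\gamma_i(x):=\max_{j\in[p]}\min_{k\in[m]}\big(f_k(x,\xi_j)-f_k(x,\xi_i)\big)\ge0$$
vanishes exactly when $F(x,\xi_i)$ is weakly maximal in $F_U(x)$. The next definition adapts the usual optimality function for minimax problems [18].

**Definition 3.1.** For $L>0$, define $S_L(x)\ge0$ by
$$S_L(x)^2:=\min_\lambda\Big\{\Big\|\sum_{i,k}\lambda_{ik}\nabla f_k(x,\xi_i)\Big\|^2+2L\sum_{i,k}\lambda_{ik}\gamma_i(x)\Big\},$$
where $\lambda$ ranges over the probability vectors on $[p]\times[m]$. We call $x$ *$\varepsilon$-stationary* if $S_L(x)\le\varepsilon$.

Put
$$\varphi_x(d):=\max_{i,k}\big\{\nabla f_k(x,\xi_i)^\top d-\gamma_i(x)\big\}+\tfrac L2\|d\|^2 .$$
The minimax theorem gives
$$\min_d\varphi_x(d)=-S_L(x)^2/(2L).\tag{3.1}$$

**Proposition 3.1.** *Let all gradients be $L$-Lipschitz.*

1. *For all $x$ and $d$, we have $F_U(x+d)\preceq^uF_U(x)+\varphi_x(d)e$.*
2. *If $x$ is locally weakly robust efficient, or stationary in the sense of [5], then $S_L(x)=0$.*
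3. *If $d$ is the quasi-Newton direction of [5] at $x$, computed with positive definite matrices of norm at most $b$, then $S_L(x)\le b\|d\|$.*

*Proof.* Let $j$ attain the maximum in $\gamma_i(x)$. For every $k$, the descent lemma gives
$$f_k(x+d,\xi_i)\le f_k(x,\xi_i)+\gamma_i(x)+\varphi_x(d)\le f_k(x,\xi_j)+\varphi_x(d).$$
This proves (1).

If $S_L(x)>0$, then $\varphi_x(d)<0$ for some $d$. Since $\varphi_x$ is convex and $\varphi_x(0)=0$, part (1) yields $F_U(x+\tau d)\prec^uF_U(x)$ for all $\tau\in(0,1]$. Stationarity in [5] provides a vanishing convex combination of gradients of maximal scenarios, and these scenarios have $\gamma_i(x)=0$. This proves (2).

The direction in (3) minimizes $\max_{i,k}\{\nabla f_k(x,\xi_i)^\top d+\frac12d^\top B_{ik}d\}$, where $i$ ranges over selected maximal scenarios. Hence $\sum\lambda_{ik}\nabla f_k(x,\xi_i)=-\sum\lambda_{ik}B_{ik}d$ for a probability vector $\lambda$ supported on them. ∎

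Thus, lower bounds for $\varepsilon$-stationarity also apply to local weak robust efficiency and, for bounded matrices, to the stopping test of [5].

**Theorem 3.1.**

1. *Let all gradients be $L$-Lipschitz, and let $\Upsilon(x_0)-\inf\Upsilon\le\Delta$. Then $2L\Delta/\varepsilon^2+1$ calls suffice to find an $\varepsilon$-stationary point of $\mathcal L$.*
2. *On $\mathcal C(m,p,n,L)$ with $\varepsilon\le1$, the same task takes $O(p^pn\log(L/\varepsilon))$ calls.*
3. *The factor $p^p$ in (2) can be omitted if $m=1$, or if the output need not lie in $\mathcal L$.*

*Proof.* For (1), repeatedly replace $x$ by $x+\arg\min\varphi_x$. By Proposition 3.1 and (3.1), the iterates stay in $\mathcal L$. Moreover, $\Upsilon$ decreases by more than $\varepsilon^2/(2L)$ whenever $S_L(x)>\varepsilon$.

For (2), consider the Gerstewitz-type scalarization
$$\Psi(x):=\max_i\min_j\max_k\big(f_k(x,\xi_i)-f_k(x_0,\xi_j)\big).$$
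We have $\mathcal L=\{\Psi\le0\}$. Proposition 3.1 and (3.1) give $S_L(x)^2\le2L(\Psi(x)-\inf\Psi)$. Choosing one $j$ for each $i$ expresses $\Psi$ as a minimum of $p^p$ convex functions.

On $\mathcal L$, a component attaining $\Upsilon(x_0)$ does not exceed its initial value. So $\mathcal L$ lies in the ball of radius $2L^2$ about $x_0$. On this ball, each of the $p^p$ functions varies by at most $12L^5$. Minimize each to within $\varepsilon^2/(2L)$. Among the resulting points and $x_0$, return one with the least value of $\Psi$.

For (3), note that $\Psi$ is convex if $m=1$. If domination is not required, apply the same argument to the convex function $\Upsilon$. ∎

## 4. Hard Problems and Their Complexity Analysis

A *clause* is a vector-valued map $g_j=(g_{jk})_k$ on $\mathbb R^n$ with convex components. Its *value* is $\operatorname{val}g_j(x):=\min_kg_{jk}(x)$. Repeating components, we can give all clauses the same number of components.

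**Definition 4.1.** Let a family of clauses be given.

- A move $x\to\hat x$ is *$\theta$-safe* if, for every $j$, either $\operatorname{val}g_j(x)\le-\theta$, or $g_{jk}(\hat x)\le g_{jk}(x)-\theta$ for all $k$.
- For differentiable clauses, a vector $d$ is *admissible* at $x$ if $\nabla g_{jk}(x)^\top d\le(-\operatorname{val}g_j(x))_+$ for all $j$ and $k$.

First, we turn clauses into scenarios.

**Lemma 4.1.** *Let $h$ be smooth and strongly convex. Let $g_1,\dots,g_J$ be smooth clauses with $m\ge2$ components and negative values at $x_0$. Let $\delta,M,W>0$ satisfy $M\delta\ge h(x_0)-\inf h$, and $W\ge2M|g_{jk}|$ on $\{h\le h(x_0)\}$ for all $j,k$. Define*
$$F(x,\xi_k):=h(x)e+W(e-e_k)\quad(k\in[m]),\qquad F(x,\xi_{m+j}):=h(x)e+Mg_j(x)\quad(j\in[J]).$$
*Then $x_0$ is regular, and $\Upsilon(x_0)-\inf\Upsilon\le h(x_0)-\inf h$. At every $x\in\mathcal L$, all clause values are at most $\delta$, and every admissible $d$ satisfies*
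$$S_L(x)^2\ge-2L\nabla h(x)^\top d-L^2\|d\|^2.\tag{4.1}$$

*Proof.* The first $m$ outcomes are pairwise incomparable. If $g_{jk}(x_0)<0$, then outcome $m+j$ lies strictly below outcome $k$ near $x_0$. Hence $x_0$ is regular. Also, $\Upsilon\ge h+W$ with equality at $x_0$. This gives the bound on $\Upsilon$, and it shows that $h\le h(x_0)$ on $\mathcal L$.

Let $x\in\mathcal L$. Every element of $F_U(x_0)-K$ has a coordinate that is at most $h(x_0)$. So $h(x)+M\operatorname{val}g_j(x)\le h(x_0)$, and $\operatorname{val}g_j(x)\le\delta$.

Let $k$ attain the value of $g_j$ at $x$. Comparing outcomes $m+j$ and $k$ gives $\gamma_{m+j}(x)\ge M(-\operatorname{val}g_j(x))_+$. Therefore $\varphi_x(d)\le\nabla h(x)^\top d+\frac L2\|d\|^2$ for admissible $d$. Now apply (3.1). ∎

The next lemma uses few clauses to force an affine function to be very close to $t^2$, without obstructing an increase of $t$.

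**Lemma 4.2.** *Let $q\ge2$ and $D\ge1$ be integers, and let $\theta:=(8q^2)^{-4D}$. In the variables $(t,z)\in\mathbb R\times\mathbb R^{3D}$, there are a $3$-Lipschitz affine function $Q$ and $6D$ clauses with the following properties. Each clause has at most $q$ components, all $5q^2$-Lipschitz.*

1. *For every $t\in[0,1]$, there is a $z$ at which all clause values equal $-\theta$.*
2. *Let $t\in[0,1]$, and let all clause values at $(t,z)$ be at most $\theta$. Then $\|z\|_\infty\le3q^2$ and $|Q(t,z)-t^2|\le q^{-2D}$. Moreover, there is a $\theta$-safe move $(t,z)\to(t+\theta,\hat z)$ with $\|\hat z-z\|_\infty\le1$ that changes $Q$ by at most $q^{-2D}$.*

*Proof.* Let $v(t):=t(1-t)$, and let $P$ interpolate $v$ linearly between the nodes $0,1/q,\dots,1$. Let $Z$ interpolate the values $0,1,0,1,\dots$ at these nodes. On each subinterval, $v-P=q^{-2}\,v\circ Z$. Iteration gives
$$\Big|t-\sum_{l=0}^{D-1}q^{-2l}P(Z^l(t))-t^2\Big|\le\tfrac14q^{-2D},\qquad t\in[0,1].\tag{4.2}$$

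The function $-P$ is convex. The function $Z$ is a difference of two convex piecewise affine functions that have the same nodes, vanish at $0$, and have slopes in $[0,2q^2]$. Put $z_0:=t$ and $\Gamma:=8q^2$. Then the numbers $-P(Z^l(t))$ occur in a recursion
$$z_i=\max_{a\in[q]}\ell_{ia}(z_0,\dots,z_{i-1}),\qquad i\in[3D],$$
whose values are at most $2q^2$ in modulus. Here each $\ell_{ia}$ is affine, and its linear part has $1$-norm at most $\Gamma/2$. Let $Q$ be the approximation of $t^2$ in (4.2), written in these variables. Its linear part has $1$-norm at most $3$.

For arbitrary $z$, let $E_i:=z_i-\max_a\ell_{ia}$. For each $i$, take the clause $(z_i-\ell_{ia}-\theta)_{a\in[q]}$, whose value is $E_i-\theta$. Take also the clause with the single convex component $-E_i-\theta$. The exact recursion proves (1).

In (2), we have $|E_i|\le2\theta$. By induction, $z_i$ differs from its exact value by at most $\theta\Gamma^i\le q^{-2D}/8$. This gives the first two estimates.

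If $E_i\ge0$, put $\hat z_i:=z_i-\theta\Gamma^i$. The second clause of index $i$ has value at most $-\theta$. Every component of the first decreases by at least $\theta\Gamma^i-\frac\Gamma2\theta\Gamma^{i-1}\ge\theta$. If $E_i<0$, put $\hat z_i:=z_i+\theta\Gamma^i$, and the two clauses exchange roles. Finally, $Q$ changes by at most $3\theta\Gamma^{3D}\le q^{-2D}$. ∎

Next, we construct an infeasible convex set $B$ and many feasible points, called tips. From every nearly feasible point between $B$ and a tip, the move to the tip is safe. Yet a supporting hyperplane of $B$ rarely separates a random tip from $B$.

We split a vector $y$ into $N$ *columns* $y^1,\dots,y^N$. Given a finite set $\mathcal A$ of columns and a further column $o$, a *tip* is a vector whose columns lie in $\mathcal A$, except that one column may lie on a segment $[o,a]$ with $a\in\mathcal A$.

**Lemma 4.3.** *There are absolute constants $c_0\in(0,1)$ and $N_0$ such that the following holds. Let $N\ge N_0$, let $q=2$ or $q\ge576$, and put $\eta:=400^{-q-1}$. For columns of length $\max\{q,4\}$, there are $\mathcal A$, $o$, a nonempty compact convex set $B$, and $2N$ clauses with the properties below. Each clause has two components if $q=2$, and $q^2$ components otherwise. All components are $\eta^{-1}$-Lipschitz.*

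1. *We have $\|a-o\|\le7$ for $a\in\mathcal A$. The origin, $B$ and all tips lie in a set of diameter at most $12\sqrt N$. All clause values at a tip are at most $-\eta$.*
2. *Let $y=(1-\tau)w+\tau\bar y$, where $w$ is a tip, $\bar y\in B$ and $\tau\in[0,1]$. If all clause values at $y$ are at most $\eta$, then $\tau<1$ and the move $y\to w$ is $\eta/4$-safe.*
3. *Let the columns of $w$ be independent and uniform on $\mathcal A$, except that one fixed column may equal $o$. For every vector $\nu$,*
$$\Pr\Big(\nu^\top w>\max_{y\in B}\nu^\top y\Big)\le q^{-c_0N}.$$

*Proof.* We use the following observation for (3). If $k$ independent copies of $w$ all lie in the open half-space in (3), then their average $\bar w$ is outside $B$. So the probability in (3) is at most $\Pr(\bar w\notin B)^{1/k}$.

*Case $q=2$.* Let
$$\mathcal A:=\{(0,0,5,-1),\ (0,0,-1,5),\ (5,-1,0,0),\ (-1,5,0,0)\},\qquad o:=(-1,-1,-1,-1),$$
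$$B:=\Big\{y\in[-1,5]^{4N}:\sum_b\min_iy^b_i\ge N/2\Big\}.$$
Column $b$ has the clauses $(y^b_1-\eta,\ y^b_2-\eta)$ and $(y^b_3-\eta,\ y^b_4-\eta)$. In a tip, each of these coordinate pairs is nonpositive or has an entry equal to $-1$. This gives (1).

In (2), some column $b$ with $w^b\in\mathcal A$ has $\min_i\bar y^b_i\ge1/3$. One pair in $w^b$ is $(0,0)$, and its clause gives $\tau\le6\eta$. Now consider any pair. If it has an entry $-1$ in $w$, then its clause has value at most $-1+6\tau<-\eta$ at $y$. Otherwise, both components are at most $-\eta$ at $w$. In that case, either the value at $y$ is at most $-\eta/2$, or both components decrease by at least $\eta/2$.

For (3), take $k=1600$. Each entry of a uniform element of $\mathcal A$ has mean $1$ and variance $11/2$. So a random column satisfies $\mathbb E\min_i\bar w^b_i\ge1-4\sqrt{11/3200}\ge3/4$. Hoeffding's inequality gives $\Pr(\bar w\notin B)\le\exp(-cN)$.

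*Case $q\ge576$.* Let $\mathcal A:=\{e_1,\dots,e_q\}$ and $o:=0$. For $u\in\mathbb R^q$, let $\operatorname{rest}(u)$ be the sum of all but the three largest entries. This function is concave. Put
$$B:=\Big\{y\ge0:\ \sum_iy_i^b\le1\text{ for all }b,\ \ \sum_b\operatorname{rest}(y^b)\ge N/16\Big\}.$$
The first clause of a column $u$ has the components $\max\{\alpha_{kl}(u),\beta_k(u)\}$ for $k,l\in[q]$, where
$$\alpha_{kl}(u):=\sum_{i>k,\ i\ne l}u_i-\eta,\qquad\beta_k(u):=\sum_{i\ne k}400^iu_i-1.$$
The second clause is obtained by reversing the order of the entries. At $u=se_a$, the component with $k=l=a$ equals $-\eta$. This gives (1).

In (2), some column $b$ has $w^b=e_a$ and $\operatorname{rest}(\bar y^b)\ge1/20$. Thus $\operatorname{rest}(y^b)\ge\tau/20$. Choose a component $(k,l)$ of its first clause that is at most $\eta$. From $\beta_k(y^b)\le\eta$ we get $\sum_{i\ne k}y_i^b\le1/200$. Hence $\tau\le1/10$, so $y^b_a\ge9/10$ and $k=a$. The inequality $\alpha_{al}(y^b)\le\eta$ and its analogue for the second clause now give $\operatorname{rest}(y^b)\le4\eta$. Therefore
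$$\tau\le80\eta.$$

Next, let $u$ be any column of $y$, and let $\hat u=se_a$, $s\in[0,1]$, be the corresponding column of $w$. By symmetry, it suffices to treat the first clause. We may assume that its value at $u$ exceeds $-\eta/2$. Since $\beta_a(u)\le400^q\tau-1\le-4/5$, it follows that
$$\sum_{i>a,\ i\ne l}u_i>\eta/2\qquad\text{for every }l.\tag{4.3}$$
Taking $l=k$ and using $u_a\ge s-\tau$, we obtain
$$\beta_k(u)-\beta_k(\hat u)\ge400^a(200\eta-\tau)\ge\eta\qquad\text{for every }k.\tag{4.4}$$
It remains to show that $\alpha_{kl}(\hat u)\le\max\{\alpha_{kl}(u),\beta_k(u)\}-\eta/4$. There are three cases.

- If $k\ge a$ or $l=a$, then $\alpha_{kl}(\hat u)=-\eta$, while the maximum exceeds $-\eta/2$.
- If $k<a$, $l\ne a$ and $s\le1/320$, then (4.3) gives $\alpha_{kl}(u)-\alpha_{kl}(\hat u)\ge\eta/2-\tau s\ge\eta/4$.
- If $k<a$ and $s>1/320$, then $\alpha_{kl}(\hat u)\le s\le400s-1\le\beta_k(\hat u)$, and (4.4) applies.

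For (3), average four copies. In a random column, the four unit vectors are distinct with probability at least $1-6/q$, and then $\operatorname{rest}(\bar w^b)=1/4$. If $\bar w\notin B$, distinctness fails in at least $N/2$ random columns. This has probability at most $2^N(6/q)^{N/2}\le q^{-N/4}$. ∎

We now let a tip move along a long random path. An algorithm has to follow this path to find a feasible point at its end.

**Theorem 4.1** (Exponential lower bound). *There are absolute constants $c,C,p_0>0$ with the following property. Let $m\ge2$, $p\ge p_0$ and $L:=\min\{m,p\}^{Cp}$. For some $n\le Cp\sqrt{\min\{m,p\}}$, there is a finite family in $\mathcal C(m,p,n,L)$ with a common regular starting point such that the following holds. For every randomized algorithm making at most $\min\{m,p\}^{cp}$ calls, there is a member on which it returns a $(1/L)$-stationary point of $\mathcal L$ with probability at most $\min\{m,p\}^{-cp}$.*

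*Proof.* Take $q$ and $N$ as in Lemma 4.3, with $N$ large and $q^2\le N$. Put $X:=q^N$. Call a positive number *moderate* if it lies between $X^{-C}$ and $X^C$. In particular, $\eta$ is moderate. All numerical parameters below depend only on $q$ and $N$.

*Step 1: the path.* Let $T:=\lfloor X^{c_0/4}\rfloor$ and $t_l:=\frac13+\frac l{3T}$ for $0\le l\le T$. Fix $w_0\in\mathcal A^N$, and draw $w_1,\dots,w_T$ independently and uniformly from $\mathcal A^N$.

Define a path of tips $w(s)$, $s\in[0,1]$, with $w(t_l)=w_l$. It is constant before $t_0$ and after $t_T$. Between $t_{l-1}$ and $t_l$, the columns change one after another. Each moves linearly to $o$ and then to its new value, and these $2N$ moves take equal time. The path is Lipschitz with constant $\Lambda:=42NT$.

Let $\rho:=\eta^2/64$, and let $B^\rho$ be the closed $\rho$-neighborhood of $B$. Put
$$\phi(s,y):=\max\big\{\rho,\ \operatorname{dist}\big(y,\operatorname{conv}(B^\rho\cup\{w(s)\})\big)\big\},\qquad\phi_0(y):=\max\{\rho,\operatorname{dist}(y,B^\rho)\}.$$
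The function $\phi$ is convex in $y$ and $\Lambda$-Lipschitz in $s$.

*Step 2: the clauses.* Put $A:=\Lambda^2/\rho$. Let $D$ be the least positive integer with $Aq^{-2D}\le\rho/20$. Then $D\le CN$, so the number $\theta$ of Lemma 4.2 is moderate. Also, $\theta\le q^{-2D}\le\rho/(20A)$.

The variable is $x=(t,z,y)$. Take the clauses of Lemmas 4.2 and 4.3, together with the two one-component clauses $|t-\frac12|-\frac14$ and
$$\Phi(x):=\sup_{s\in[0,1]}\big\{\phi(s,y)+A\big(2st-s^2-Q(t,z)\big)\big\}-2\rho .$$
As a supremum of convex functions, $\Phi$ is convex. It is the only random clause. All components have a common moderate Lipschitz constant $G$.

We have $2st-s^2=t^2-(s-t)^2$ and $\Lambda|s-t|-A(s-t)^2\le\rho/4$. Hence
$$0\le\Phi(x)+2\rho-\phi(t,y)-A\big(t^2-Q(t,z)\big)\le\rho/4\qquad(t\in[0,1]).\tag{4.5}$$
Let $x_0:=(\frac13,z,w_0)$, with $z$ from Lemma 4.2(1). By (4.5) and the two lemmas, all clause values at $x_0$ are at most $-\theta$.

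*Step 3: a safe move.* Suppose that all clause values at $x$ are at most $\theta$. Then $t\in[0,1]$. Lemma 4.2 and (4.5) give
$$\phi(t,y)\le3\rho.\tag{4.6}$$
So $y$ is within $4\rho$ of a point $\tilde y\in\operatorname{conv}(B\cup\{w(t)\})$. Replacing $y$ by $\tilde y$ changes each component from Lemma 4.3 by at most $\eta/16$. In particular, those clauses have values at most $\eta$ at $\tilde y$.

Suppose also that $t\le2/3$. Put $\hat x:=(t+\theta,\hat z,w(t))$, with $\hat z$ from Lemma 4.2. We check that $x\to\hat x$ is $\theta$-safe.

- For the clauses of Lemma 4.2, this is part of that lemma.
- For the clauses of Lemma 4.3, the move $\tilde y\to w(t)$ is $\eta/4$-safe. Hence $y\to w(t)$ is $\eta/8$-safe.
- The clause $|t-\frac12|-\frac14$ decreases by $\theta$ if $t\le1/3$. Otherwise, its value is at most $-1/12$.
- We have $\phi(t+\theta,w(t))=\rho$ and $|(t+\theta)^2-Q(t+\theta,\hat z)|\le5q^{-2D}$. By (4.5), $\Phi(\hat x)\le-\rho/2$. So either $\Phi(x)\le-\rho/4$, or $\Phi$ decreases by at least $\rho/4$.

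There is a moderate $R$ that bounds $\|x\|$ and $\|\hat x-x\|$ for all such $x$.

*Step 4: the smooth problem.* Choose a moderate $r$ with $Gr\le\theta/4$ and $24r\sqrt N\le\rho^2$. Convolve every component with a fixed $C^\infty$ probability density supported in the ball of radius $r$. We take a product of one-dimensional bumps of half-width $r/\sqrt n$. The smoothed components are convex and $G$-Lipschitz, and their Hessians have norm at most $CnG/r$. They differ from the original components by at most $\theta/4$.

Apply Lemma 4.1 to the smoothed clauses, with
$$h(x):=-t+\tfrac\mu2\|x\|^2,\qquad\mu:=\theta/(2R^2),\qquad\delta:=\theta/2.$$
The set $\{h\le h(x_0)\}$ lies in the ball of radius $R+2/\mu$. Hence $M$ and $W$ can be chosen moderate and independent of the path. All resulting problems satisfy the bounds of Definition 2.3 with one moderate constant $L_1$.

Let $x\in\mathcal L$. The original clause values at $x$ are at most $\theta$, so Step 3 applies. If $t\le2/3$, the move $x\to\hat x$ is $\theta/2$-safe for the smoothed clauses. Put
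$$d:=\lambda(\hat x-x),\qquad\lambda:=\min\{\theta/(2GR),\ \theta/(2L_1R^2)\}.$$
By convexity, a component that decreases from $x$ to $\hat x$ has a negative derivative along $d$. Every component has derivative at most $\theta/2$ along $d$. Thus $d$ is admissible. Since $\nabla h(x)^\top d\le-\lambda\theta/2$, inequality (4.1) gives $S_{L_1}(x)^2\ge L_1\lambda\theta/2$.

This lower bound is moderate, and $S_L$ is nondecreasing in $L$. Consequently, for every $L\ge X^C$,
$$\text{each }(1/L)\text{-stationary point of }\mathcal L\text{ has }t>2/3.\tag{4.7}$$

*Step 5: hidden tips.* Let $\Pi$ be the projection onto $B^\rho$, and put $\nu(y):=y-\Pi(y)$. The map $\nu$ is nonexpansive. Say that a tip $w$ is *hidden from $y$* if $\nu(y)^\top w\le\nu(y)^\top\bar y$ for some $\bar y\in B$. We claim that
$$w(s)\text{ hidden from }y\quad\Longrightarrow\quad\phi(s,y')=\phi_0(y')\ \text{ whenever }\|y'-y\|\le2r.\tag{4.8}$$
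Write $\nu':=\nu(y')$. If $\|\nu'\|\le\rho$, both sides equal $\rho$. Otherwise,
$$\nu'^\top(w(s)-\bar y)\le2r\cdot12\sqrt N\le\rho\|\nu'\|.$$
As $\bar y+\rho\nu'/\|\nu'\|\in B^\rho$, this gives $\nu'^\top w(s)\le\nu'^\top\Pi(y')$. So $\Pi(y')$ is also the projection of $y'$ onto $\operatorname{conv}(B^\rho\cup\{w(s)\})$. This proves (4.8).

*Step 6: the algorithm.* Consider an algorithm with $T-1$ calls, and fix its random seed. In an auxiliary run, answer call $j$ from the problem in which $\phi(s,\cdot)$ is replaced by $\phi_0$ for all $s>t_j$. Where the algorithm is undefined on these answers, extend it arbitrarily. Denote the query points by $x_1,\dots,x_{T-1}$ and the output by $x_T$. Let $y_j$ be the $y$-part of $x_j$.

Answer $j$ depends only on $w_0,\dots,w_j$. Therefore $x_j$ is independent of $w_j,\dots,w_T$, which determine the path on $[t_j,1]$. This part of the path has at most $2NT+1$ vertices, and Lemma 4.3(3) applies to each of them. If all these vertices are hidden from $y_j$, then so are the segments joining them. Hence, outside an event of probability at most
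$$T(2NT+1)X^{-c_0}\le1/T,$$
the tip $w(s)$ is hidden from $y_j$ for all $j\le T$ and $s\ge t_j$.

Assume this. By (4.8), the true and auxiliary clauses agree within distance $2r$ of $x_j$, so their convolutions agree near $x_j$. By induction, the true run equals the auxiliary run.

Suppose that $x_T$ is a $(1/L)$-stationary point of $\mathcal L$. By (4.7), its first coordinate exceeds $t_T$. Then (4.6) and (4.8) give $\phi_0(y_T)\le3\rho$. As in Step 3, all clauses of Lemma 4.3 then have values at most $\eta$ at some point of $B$. This contradicts Lemma 4.3(2) with $\tau=1$.

So the success probability, averaged over paths and seeds, is at most $1/T$. The same bound therefore holds for some fixed path.

*Step 7: the parameters.* The problem has $m'$ objectives, where $m'=2$ if $q=2$ and $m'=q^2$ otherwise. It has $m'+6D+2N+2\le C_1N$ scenarios, with $C_1$ absolute, and dimension $O(Nq)$.

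Given $m$ and $p$, put $N:=\lfloor p/C_1\rfloor$. Let $q:=\lfloor\sqrt{\min\{m,N\}}\rfloor$ if this number is at least $576$, and let $q:=2$ otherwise. Then $m'\le m$ and $\log X=\Theta(p\log\min\{m,p\})$. Add constant clauses $-1$ to obtain exactly $p$ scenarios, and repeat an objective to obtain exactly $m$ objectives. Neither change affects the argument. ∎

**Corollary 4.1.** *Fix $\alpha>0$, let $m\ge\max\{2,p^\alpha\}$, and take $n$ and $L$ from Theorem 4.1. On $\mathcal C(m,p,n,L)$, finding a $(1/L)$-stationary point of $\mathcal L$ takes $p^{\Theta(p)}$ calls. This holds both for deterministic algorithms and for randomized algorithms with success probability $2/3$. The implied constants depend only on $\alpha$.*

*Proof.* Combine Theorem 4.1 with Theorem 3.1(2). ∎

By Theorem 3.1(1), any exponential lower bound needs $L\Delta/\varepsilon^2$ to be exponentially large. In the easy cases of Theorem 3.1(3), such parameters cost only a polynomial factor.

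## 5. A Well-Conditioned Example

In this section, all objectives of all scenarios share one well-conditioned Hessian.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$ satisfy $V:=L\Delta/\varepsilon^2\ge C$. There is a finite family of $C^\infty$ problems with $m=2$, with $n,p\le CV\log V$, and with a common regular starting point, such that*
$$10^{-5}LI\preceq\nabla^2f_k(\cdot,\xi_i)\preceq LI,\qquad\Upsilon(x_0)-\inf\Upsilon\le\Delta.$$
*For every randomized algorithm making at most $cV$ calls, there is a member on which it returns an $\varepsilon$-stationary point of $\mathcal L$ with probability at most $1/3$.*

*Proof. Step 1: one block.* Put $\alpha:=1/400$ and $\Lambda:=54+\alpha$. Fix $C^\infty$ functions $\chi$ and $\psi$ on $\mathbb R$ as follows.

- The function $\chi$ is odd and bounded, $\chi(t)=t$ on $[-6,6]$, $0\le\chi'\le1$, and $|\chi''|\le10^{-6}$.
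- We have $\psi=0$ on $(-\infty,\alpha]$ and $0\le\psi''\le1/\Lambda$. Moreover, $\psi''=1/\Lambda$ on $[2\alpha,\Lambda]$ and $\psi''=0$ on $[\Lambda+\alpha,\infty)$.

Let $w\in\mathbb R^{4N}$ have all columns equal to $(-1,-1,-4,6)$, so that $\|w\|^2=54N$. Applying $\chi$ entrywise, define
$$\zeta(u):=w^\top\chi(u)/N,\qquad\sigma(u):=\psi'(\zeta(u))\in[0,1],\qquad H(u):=\tfrac12\|u\|^2-N\psi(\zeta(u)).$$
With $v_i:=w_i\chi'(u_i)$, we have
$$\nabla H=u-\sigma v,\qquad\nabla^2H=I-\psi''(\zeta)\,vv^\top/N-\sigma\operatorname{diag}(w_i\chi''(u_i)).$$
The eigenvalues of $\nabla^2H$ lie between $\alpha/\Lambda-6\cdot10^{-6}\ge2\cdot10^{-5}$ and $2$.

Since $\psi(54)\ge(54-2\alpha)^2/(2\Lambda)\ge27-5\alpha/2$, we have $H(w)\le N/160$. The function $\psi$ is convex, $\psi'$ is $\Lambda^{-1}$-Lipschitz, and $\psi(0)=\psi'(0)=0$. Hence $\psi(\zeta)\le\sigma\zeta-\Lambda\sigma^2/2$. It follows that
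$$H(u)\ge\tfrac12\|\chi(u)-\sigma(u)w\|^2,\qquad H(u)\ge\tfrac14\|u\|^2-54N.\tag{5.1}$$

*Step 2: the chain.* Let $x$ consist of $N$ groups, each with one free coordinate and $2T$ coordinate pairs. Each pair $(x_i,x_j)$ has the clause $(x_i+1,x_j+1)$. Independently in each group, number the pairs uniformly at random, and order the two entries of each pair uniformly at random.

For $l\in[T]$, the *block* $x^{(l)}\in\mathbb R^{4N}$ takes one column from each group. This column consists of the two entries of pair $2l-1$, the first entry of pair $2l$, and the second entry of pair $2l-2$. For $l=1$, its fourth entry is the free coordinate. The blocks are disjoint. Put
$$h(x):=\tfrac12\|x\|^2-N\sum_{l=1}^T\psi(\zeta(x^{(l)})),\qquad x_0:=(-2,\dots,-2).$$
Then $h$ has the same Hessian bounds as $H$. Also, $h\ge0$ and $h(x_0)\le10NT$. Apply Lemma 4.1 with $\delta=1/4$, using the same $M$ and $W$ for all numberings. The clauses are affine, so every objective has Hessian $\nabla^2h$.

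*Step 3: nonstationarity.* We claim that, for an absolute $c_1>0$,
$$x\in\mathcal L,\quad\sigma(x^{(T)})\le\tfrac12\qquad\Longrightarrow\qquad S_2(x)^2\ge c_1N.\tag{5.2}$$
Let $l$ be the first index with $\sigma(x^{(l)})\le1/2$, and put $u:=x^{(l)}$. In every column of $u$, one of the first two entries is at most $-3/4$. So (5.1) gives $H(u)\ge N/32$. Let $d$ equal $w-u$ on block $l$ and zero elsewhere. By convexity,
$$\nabla h(x)^\top d\le H(w)-H(u)\le-\tfrac45H(u).\tag{5.3}$$

Call $(-1-\min\{x_i,x_j\})_+$ the *slack* of a pair. The first three entries of a column satisfy $d_i\le-1-x_i$, which is at most their slack.

Now let $l>1$, and let $x_i$ be a fourth entry. Its partner $x_j$ is a third entry of block $l-1$. If the slack is at least $1/2$, or if $x_i\ge6$, then $d_i=6-x_i$ is at most $15$ times the slack. Otherwise, $-3/2<x_i<6$ and $x_j>-3/2$. In that case,
$$0<d_i<\tfrac{15}2,\qquad\partial_ih=x_i-6\sigma(u)\ge-\tfrac92,\qquad\partial_jh=x_j+4\sigma(x^{(l-1)})\chi'(x_j)\ge\tfrac12 .$$
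For each such pair, reset $d_i:=0$ and $d_j:=-70$. This does not increase $\nabla h(x)^\top d$.

Now $d/15$ is admissible, and (5.3) still holds. By (5.1) and $H(u)\ge N/32$, we have $\|d\|^2\le CH(u)$. Applying (4.1) to a small absolute multiple of $d$ proves (5.2).

*Step 4: the algorithm.* Consider an algorithm with $T-2$ calls, and fix its seed. Treat its output as query $T-1$. In an auxiliary run, answer call $j$ using only the first $j$ terms of the sum in $h$. Then query $j$ depends only on the ordered pairs numbered $1,\dots,2j-2$.

Condition on these pairs, and let $l>j$. Each of the four coordinates in a column of block $l$ is uniform among the remaining paired coordinates of its group. The entries of $(-1,-1,-4,6)$ sum to zero. So, at query $j$, the contributions of the $N$ groups to $N\zeta(x^{(l)})$ are independent and bounded, with mean zero. Hoeffding's inequality gives $\Pr(\zeta(x^{(l)})\ge\alpha)\le\exp(-cN)$.

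Take $N:=\lceil C\log T\rceil$. With probability at least $2/3$, we then have $\zeta(x^{(l)})<\alpha$ at every query $j$ and for all $l>j$. On this event, the omitted terms vanish near each query, so the true and auxiliary runs coincide. Moreover, the output has $\sigma(x^{(T)})=0$. By (5.2), it lies outside $\mathcal L$ or has $S_2^2\ge c_1N$. Averaging gives a fixed numbering for which this happens with probability at least $2/3$ over the seed.

*Step 5: scaling.* Replace $F(x,\xi)$ by $aF(x/b,\xi)$ and $x_0$ by $bx_0$, where $a:=\Delta/(10NT)$ and $b^2:=2a/L$. The required bounds on the Hessians and on $\Upsilon$ hold. The conclusion of (5.2) becomes $S_L^2\ge c_1L\Delta/(20T)$. Choose $T:=\lfloor c_1V/40\rfloor$. ∎

Thus, Theorem 3.1(1), which uses no convexity, is optimal up to a constant factor for these strongly convex problems when $n$ and $p$ are unrestricted. Exact Hessians and higher derivatives do not change this.

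## 6. Conclusion

In this paper, we have bounded the cost of improving a decision to an approximately stationary one in strongly convex UMOPs with finitely many scenarios. When the conditioning and the inverse accuracy may be $\min\{m,p\}^{O(p)}$, the cost is at least $\min\{m,p\}^{\Omega(p)}$ (Theorem 4.1). For $m\ge p^\alpha$, enumerating the assignments of scenarios is then optimal up to the constant in the exponent (Corollary 4.1). For two objectives and condition number $10^5$, with $n$ and $p$ unrestricted, the cost is $\Theta(L\Delta/\varepsilon^2)$ (Theorems 3.1 and 5.1). These results are compatible with asymptotic superlinear convergence on a fixed problem, but they show that it can take very long to set in.

The following questions remain open:

- For fixed $m\ge2$, our bounds are $2^{\Omega(p)}$ and $2^{O(p\log p)}$. Which order is correct?
- Does Theorem 5.1 hold for every condition number greater than one?
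- At a fixed condition number, is there a bound polynomial in $n$, $p$ and $\log(L\Delta/\varepsilon^2)$?
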